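# Compressed Smooth Sparse Decomposition Without Incoherence

Claude

*Autonomous unpublished manuscript*

Compressed smooth sparse decomposition (CSSD) separates an $r$-dimensional background from an $s$-sparse anomaly using few linear measurements of an $n$-pixel image. Its existing guarantee requires an incoherent background basis. Decomposition of the full image needs less: the largest share $\rho$ of a background's $\ell_1$ norm on the anomalous pixels must be below $1/2$. We determine the cost of compression under this weaker condition. For a fixed integer $L\ge1$ and a fixed bound $\rho<2^{-L}$, a weighted $\ell_1$ program succeeds with $O((r+sr^{1/L})\log^4 n)$ measurements. The sensing matrix is drawn without knowledge of the basis, and with high probability it works for all such anomalies at once. When $2^{-L-1}<\rho<2^{-L}$ and $s$ is a fixed power of $r$, this count is worst-case optimal for weighted $\ell_1$ programs up to a factor $r^{o(1)}$, even if the sensing matrix is tailored to the basis. Without weights, a constant fraction of all pixels can be necessary, however small the constant $\rho$ is.

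*Key words*: anomaly detection; compressive sensing; Lewis weights; null space property; smooth sparse decomposition.

## 1 Introduction

Image-based inspection often models a frame as a background from a known subspace plus a few anomalous pixels. Smooth sparse decomposition (Yan et al., 2017) estimates both parts by convex optimization. To reduce the cost of acquiring and transmitting frames, Mou and Shi (2022) introduced CSSD, which decomposes compressive measurements directly. Their aim was to lose almost nothing relative to decomposing the full image.

They proved that about $r+s\log(n/s)$ Gaussian measurements suffice when the background basis is incoherent. Assumptions of the same kind underlie other work on compressive separation (Hegde & Baraniuk, 2012; Wright et al., 2013; Tanner & Vary, 2020). This leaves two gaps:

(i) The full image can be decomposed for many bases that are not incoherent. The exact condition is the null space property (Foucart & Rauhut, 2013, Chapter 4).

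(ii) For some of these bases, Gaussian CSSD fails unless the number of measurements is proportional to $n$, even when $r=1$ (Section 3).

Two lines of work avoid incoherence. The first concerns $\ell_1$ regression. Sampling pixels by Lewis weights (Cohen & Peng, 2015; Chen & Dereziński, 2021; Parulekar et al., 2021) and multilevel sketching (Clarkson & Woodruff, 2015; Munteanu et al., 2023) use few measurements, but their guarantees concern one image chosen independently of the sensor. Pixel sampling that handles every anomaly can need order $rs$ samples: for a background that is constant on $r$ blocks, each block must be sampled more than $2s$ times. The second line is the rescaled Lasso of Kelner et al. (2024), which removes the effect of low-rank correlations by weighting the penalty. Its sample size is quadratic in $s$.

In this paper, we show that uniform recovery without incoherence is possible far below the product $rs$, and we find the exact exponent for weighted $\ell_1$ programs. It is a step function of the concentration $\rho$. Table 1 shows the case $r=s$.

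Table 1. Worst-case number of measurements for weighted CSSD when $r=s$ and $n\le r^4$, up to a factor $r^{o(1)}$

| $\rho$ | $(1/4,1/2)$ | $(1/8,1/4)$ | $(1/16,1/8)$ | $(2^{-L-1},2^{-L})$ |
|---|---|---|---|---|
| Measurements | $r^2$ | $r^{3/2}$ | $r^{4/3}$ | $r^{1+1/L}$ |

Several tools are borrowed. Dividing coordinates by uniform random variables comes from precision sampling (Andoni et al., 2011). The sampling lemma follows Talagrand (1990) and Cohen and Peng (2015). One lemma in the lower bound adapts the proof of Pisier's inequality (see Iyer et al., 2020). The new ingredients are weights that make the influence of the anomalies telescope across sampling rates, and a family of bases showing that the resulting loss is unavoidable.

Section 2 develops the framework and states the results. Section 3 works through an example, and Section 4 concludes. The proofs are in the appendices.

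## 2 Weighted Compressed Smooth Sparse Decomposition Framework

Let $B\in\mathbb R^{n\times r}$ have full column rank, and let $V$ be its range. The image is $y=m+a$, with background $m\in V$ and anomaly $a\in\mathbb R^n$. We observe $y'\in\mathbb R^p$ with $\|Ay-y'\|_2\le\epsilon_1$. Given weights $\omega_i>0$, we solve

$$\min_{\hat m\in V,\ \hat a\in\mathbb R^n}\ \sum_i\omega_i|\hat a_i|\qquad\text{s.t.}\qquad\|A(\hat m+\hat a)-y'\|_2\le\epsilon_1.\tag{1}$$

With equal weights, this is the program of Mou and Shi for the identity anomaly basis. We count sparsity in pixels, so an anomaly made of $s$ basis functions with supports of length $l$ has sparsity at most $sl$.

We address three questions:

(i) Which images can be decomposed without compression?

(ii) How should $A$ and $\omega$ be chosen to retain this ability?

(iii) How many measurements does any such choice require?

Below, $C$ and $c$ are positive constants, absolute unless stated otherwise. Products and quotients of vectors are taken entrywise.

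### 2.1 The set of decomposable signals

**Definition 2.1.** *The concentration of $V$ on a set $S$ of pixels, and its concentration of order $s$, are*

$$\rho(S)=\max_{0\ne v\in V}\frac{\|v_S\|_1}{\|v\|_1},\qquad\rho_s=\max_{|S|\le s}\rho(S).\qquad∎$$

Consider Problem (1) with $A=I$, equal weights and $\epsilon_1=0$. For all real numbers $a_i,u_i$,

$$|a_i+u_i|-|a_i|\ge|u_i|-2\min(|u_i|,|a_i|).\tag{2}$$

Summing with $u=\hat a-a=m-\hat m$ gives, for every $S$,

$$\|\hat m-m\|_1\le2\sum_{i\in S}\min(|\hat m_i-m_i|,|a_i|)+2\sum_{i\notin S}|a_i|.\tag{3}$$

Hence every anomaly supported on $S$ is recovered uniquely when $\rho(S)<1/2$. This condition is also necessary (Foucart & Rauhut, 2013, Chapter 4).

Mou and Shi assume that the orthogonal projection onto $V$ has diagonal entries at most $\mu r/n$, where $\mu rs/n<1/2$. All its entries are then at most $\mu r/n$ in absolute value, so $\rho_s\le\mu rs/n$. The converse fails, as Section 3 shows.

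### 2.2 The sensing matrix and the weights

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Independently, let $G\in\mathbb R^{p\times n}$ have i.i.d. $\mathcal N(0,1/p)$ entries. The sensing matrix is

$$A=G\,\mathrm{diag}(1/U_1,\dots,1/U_n).\tag{4}$$

It does not involve the basis. The basis enters through the decoder, as follows.

**Definition 2.2.** *Numbers $w_i\ge0$ are admissible for $V$ if some basis matrix of $V$ has rows $w_iz_i^T$, where $\|z_i\|_2\le1$ and $\sum_iw_iz_iz_i^T=I$.* ∎

The $\ell_1$ Lewis weights are admissible and sum to $r$ (Lewis, 1978). Slightly inflating the approximations of Cohen and Peng (2015) gives, in polynomial time, admissible numbers with sum at most $2r$. Fix such numbers.

Given an integer $L\ge1$ and $\varepsilon,\delta\in(0,1/2)$, put

$$\eta=\frac{\varepsilon}{10\cdot2^L},\qquad\lambda_0=\frac{C_0\log(2n/\delta)}{\eta^2},\qquad b=\Big(\frac{3r}{\eta}\Big)^{1/L},\qquad\bar s=\max\Big(s,\frac{3r\lambda_0}{b}\Big),$$

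where $C_0$ is a large absolute constant. Define the sampling rates

$$q_{l,i}=\min\Big\{1,\ \frac{\bar s}{\eta\,b^{\,l-1}}\Big(w_i+\frac rn\Big)\Big\},\qquad l=1,\dots,L+1.$$

Let $\Lambda=4(\lceil\log_2n\rceil+1)$ and $\gamma=\varepsilon/(4\Lambda)$. The weights are

$$\omega=\sum_{l=1}^L2^{L-l}D_l+\gamma D_*,\qquad D_{l,i}=\frac{\mathbf 1\{U_i\le q_{l,i}\}}{q_{l,i}},\qquad D_{*,i}=\frac1{\max(U_i,q_{L,i})}.\tag{5}$$

Since $q_{L,i}\ge1/n$, we have $\mathbb ED_{*,i}\le1+\log n$. Together with $\mathbb ED_{l,i}=1$, this gives $\mathbb E\omega_i\le2^L$.

### 2.3 Recovery for an arbitrary basis

**Theorem 2.1.** *Fix any $r$-dimensional $V\subseteq\mathbb R^n$, integers $s\ge1$ and $1\le L\le1+\log_2r$, and $\varepsilon,\delta\in(0,1/2)$. Let $A$ and $\omega$ be given by (4) and (5), with*

$$p\ge C\,(2^L/\varepsilon)^5\,\big(r+sr^{1/L}\big)\log^4(2n/\delta).$$

*With probability at least $1-\delta$, the following holds for all $m\in V$, all $a\in\mathbb R^n$, all $y'$ with $\|A(m+a)-y'\|_2\le\epsilon_1$, and all $S$ with $|S|\le s$. Every solution of Problem (1) satisfies*

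$$(1-\varepsilon)\|\hat m-m\|_1+\frac\gamma2\|\hat a-a\|_1\le2^L\sum_{i\in S}\min(|\hat m_i-m_i|,|a_i|)+2\sum_{i\notin S}\omega_i|a_i|+\sqrt p\,\epsilon_1.\qquad∎$$

Thus inequality (3) survives compression, with $2^L$ in place of its leading factor $2$. Appendix A contains the proof. Bounding the first sum by $\rho(S)\|\hat m-m\|_1$, or by $\|a\|_1$, gives the following consequences.

**Corollary 2.2.** *On the event of Theorem 2.1:*

*(i) If $|S|\le s$ and $\rho(S)\le(1-2\varepsilon)2^{-L}$, then*

$$\varepsilon\|\hat m-m\|_1+\frac\gamma2\|\hat a-a\|_1\le2\sum_{i\notin S}\omega_i|a_i|+\sqrt p\,\epsilon_1.$$

*In particular, recovery is exact when $a$ is supported on $S$ and $\epsilon_1=0$.*

*(ii) With no condition on $V$, if $a$ is $s$-sparse and $\epsilon_1=0$, then $\|\hat m-m\|_1\le2^L\|a\|_1/(1-\varepsilon)$.* ∎

Part (i) also covers dense pixel noise. Suppose that $a$ is a vector supported on $S$ plus a fixed vector $e$. The sum on the right is then at most $\sum_i\omega_i|e_i|$, whose mean is at most $2^L\|e\|_1$.

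### 2.4 Optimality of the number of measurements

We now let both the sensing matrix and the weights depend on $V$ in any way.

**Definition 2.3.** *A pair $(A,\omega)$ with positive weights is $s$-exact for $V$ if, for every $m\in V$ and every $s$-sparse $a$, Problem (1) with $y'=A(m+a)$ and $\epsilon_1=0$ has the unique solution $(m,a)$.* ∎

**Theorem 2.3.** *Fix an integer $L\ge1$ and numbers $\rho>2^{-L-1}$ and $\alpha,\beta>0$. For all sufficiently large $r$ and $s=\lceil r^\beta\rceil$, there are $n\le rs$ and a subspace $V\subseteq\mathbb R^n$, with $\dim V\le r$ and $\rho_s\le\rho$, for which every $s$-exact pair has*

$$p\ge s\,r^{1/L-\alpha}.\qquad∎$$

Appendix B contains the proof. To combine the two bounds, let $p^*(r,s,\rho)$ be the least $p$ such that every $V\subseteq\mathbb R^n$ with $n\le(rs)^2$, $\dim V\le r$ and $\rho_s\le\rho$ has an $s$-exact pair with at most $p$ measurements.

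**Corollary 2.4.** *Fix an integer $L\ge1$, $\beta>0$ and $\rho\in(2^{-L-1},2^{-L})$. For $s=\lceil r^\beta\rceil$ and $r\to\infty$,*

$$p^*(r,s,\rho)=\big(r+sr^{1/L}\big)\,r^{o(1)}.\qquad∎$$

The upper bound follows from Corollary 2.2(i), with a smaller $L$ if $\dim V<2^{L-1}$. Theorem 2.3 supplies the second term of the lower bound. For the first term, take the vectors that are constant on $r$ blocks of length $\lceil s/\rho\rceil$, and note that $A$ must be injective on $V$.

The next result shows that the weights cannot be omitted.

**Theorem 2.5.** *Fix $\rho\in(0,1/2)$ and $\alpha\in(0,1/4]$. For all sufficiently large $n$ and $r=s=\lfloor n^\alpha\rfloor$, there is an $r$-dimensional $V\subseteq\mathbb R^n$ with $\rho_s\le\rho$ for which every $s$-exact pair with equal weights has $p\ge c(\rho,\alpha)\,n$.* ∎

Appendix C contains the proof.

### 2.5 Discussion

#### 2.5.1 Origin of the steps

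A compressed measurement reveals the largest entries of a vector, but little about its flat part. Subsampling and reweighting make the flat part visible. They also let $s$ anomalies hide every sampled representative of the larger entries. Each sampling rate therefore serves one range of magnitudes, and it helps only if that range outweighs the hidden ranges above it. Covering all magnitudes with $L$ ranges costs a factor $r^{1/L}$ in measurements, and each range costs a factor $2$ in concentration.

#### 2.5.2 Scope of the results

In Theorem 2.1 the anomalies may depend on the sensing matrix, but the basis may not. A union bound handles a finite list of candidate bases. For incoherent bases, the count of Mou and Shi is smaller than ours.

The lower bounds concern Problem (1) with weights fixed before the image is measured. They do not exclude other decoders, and the hard bases are random constructions rather than splines.

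## 3 Example

Let $r=1$, and let $V$ be spanned by a bright spot surrounded by a faint glow. Specifically, $v_i=1$ on a set $S$ of $s$ pixels, and $v_i=99s/(n-s)$ elsewhere. If $n\ge10^4s$, then $\rho_s=0.01$, so the full image is decomposed with a wide margin. However, $\|v\|_2^2<2s$, so $\mu s/n>1/2$ and the incoherence condition fails.

Gaussian CSSD with equal weights fails as well. To recover $a=v_S$, it is necessary that

$$s\le\min\{\|z\|_1:Az=Av_{S^c}\}.$$

The right side is a norm of $Av_{S^c}$ in dimension at most $p$. This norm is unchanged when columns of $A$ change sign, and every column has norm at most one. Averaging over the signs and using John's theorem as in Appendix F bounds its mean by $\sqrt p\,\|v_{S^c}\|_2$. The probability of success is therefore at most $99\sqrt{p/(n-s)}$.

In contrast, Corollary 2.2 with $L=1$ recovers every $s$-sparse anomaly from $O(s\log^4n)$ measurements with high probability.

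## 4 Conclusion

The contribution has two parts. (i) A Gaussian sensing matrix with randomly scaled columns, followed by one weighted convex program, replaces incoherence by the concentration parameter that governs uncompressed decomposition. The exponent of $r$ in the term $sr^{1/L}$ tends to zero with this parameter. (ii) Away from the breakpoints $\rho=2^{-L}$, these exponents are worst-case optimal for weighted $\ell_1$ programs, and tailoring the sensing matrix to the basis does not improve them.

We leave open whether another polynomial-time decoder can use nearly $r+s$ measurements throughout the range $\rho<1/2$.

## 5 Appendices

### Appendix A. Proof of Theorem 2.1

We use two lemmas, proved in Appendices D and E.

**Lemma 5.1.** *Let $w$ be admissible for $V\subseteq\mathbb R^n$. Let $\delta_i$ be independent Bernoulli variables with positive means $q_i\ge\min(1,\lambda w_i)$. Let $\phi_i$ be 1-Lipschitz functions with $\phi_i(0)=0$, and let $0<\eta\le1$. With probability at least $1-2ne^{-\eta^2\lambda/64}$,*

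$$\Big|\sum_i\Big(\frac{\delta_i}{q_i}-1\Big)\phi_i(v_i)\Big|\le\eta\qquad\text{for all }v\in V\text{ with }\|v\|_1\le1.\qquad∎$$

**Lemma 5.2.** *Let $E\subseteq\mathbb R^n$ be a fixed subspace with $1\le\dim E\le p/64$. With probability at least $1-e^{-p/128}$, every $z\in\mathbb R^n$ satisfies*

$$\|z\|_2\le2\|Gz\|_2+\sqrt{\frac{128\log(2n)}p}\ \min_{x\in E}\|z-x\|_1.\qquad∎$$

*Step 1: the good event.* The definitions in Section 2.2 give

$$q_{L,i}\ge\min(1,\lambda_0w_i),\qquad\frac{q_{l,i}}b\le q_{l+1,i}\le q_{l,i},\qquad\sum_iq_{L,i}\le\bar sb,\qquad\sum_iq_{L+1,i}\le\bar s.$$

For $v\in V$, define

$$e_{j,i}=\Big(|v_i|-\frac{\eta\,q_{j,i}}{\bar s}\|v\|_1\Big)_+,\qquad H_j=\sum_ie_{j,i}.$$

Then $H_{L+1}\ge(1-\eta)\|v\|_1$. We claim that, with probability at least $1-\delta/3$, all $v\in V$ and $l\le L$ satisfy

$$\Big|\sum_iD_{l,i}e_{j,i}-H_j\Big|\le\eta\|v\|_1\quad(j=l,l+1),\qquad\|D_lv\|_1\le2\|v\|_1,\qquad\|D_*v\|_1\le\Lambda\|v\|_1.\tag{6}$$

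The first two bounds follow from Lemma 5.1 after normalizing $\|v\|_1=1$. For the third, put $q_i^{(j)}=\min(1,2^jq_{L,i})$ and observe that

$$D_{*,i}\le2\sum_{j=0}^{\lceil\log_2n\rceil}\frac{\mathbf 1\{U_i\le q_i^{(j)}\}}{q_i^{(j)}}.$$

Lemma 5.1 applies to each $j$. In total there are $O(\log2n)$ applications, so the claim holds when $C_0$ is large.

Let $T=\{i:U_i\le q_{L,i}\}$. Since $\bar sb\ge3r\lambda_0$, Chernoff's bound gives $|T|\le2\bar sb$ with probability at least $1-\delta/3$. Put $k=2\bar sb/\eta$. Using $b\le3r^{1/L}/\eta$, we have

$$k\le C\eta^{-3}\big(r+sr^{1/L}\big)\log(2n/\delta).$$

The hypothesis on $p$ therefore ensures

$$p\ge C'\,4^L\gamma^{-2}k\log(2n),\tag{7}$$

with $C'$ as large as we wish.

Condition on $U$. Apply Lemma 5.2 to the span $E$ of $\{v/U:v\in V\}$ and the coordinate vectors indexed by $T$. Its dimension is at most $r+|T|\le k$, and the failure probability is at most $\delta/3$. The rest of the proof is deterministic.

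*Step 2: what the measurements control.* Let $u=\hat a-a$, $v=m-\hat m$ and $h=u-v$. Then $\|G(h/U)\|_2=\|Ah\|_2\le2\epsilon_1$. The $\ell_1$ distance from $h/U$ to $E$ is at most

$$\sum_{i\notin T}|u_i|/U_i\le\|D_*u\|_1.$$

Put $\kappa=\sqrt k\,\|h/U\|_2$. Lemma 5.2 and (7) give

$$2^{L+2}\kappa\le\sqrt p\,\epsilon_1+\frac\gamma2\|D_*u\|_1.\tag{8}$$

Each $D\in\{D_1,\dots,D_L,D_*\}$ satisfies $D\le1/U$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in R}D_i|u_i-v_i|\le\kappa\qquad\text{whenever }|R|\le k.\tag{9}$$

*Step 3: one sampling rate.* For a nonnegative vector $D$, define

$$\Delta(D)=\|Du\|_1-2\sum_{i\in S}D_i\min(|u_i|,|a_i|).$$

This is linear in $D$. Optimality of $\hat a$ and (2) give

$$\Delta(\omega)\le2\sum_{i\notin S}\omega_i|a_i|.\tag{10}$$

Fix $l\le L$ and let $R=\{i:D_{l,i}e_{l+1,i}>0\}$. Each $i\in R$ has $D_{l,i}|v_i|>\eta\|v\|_1/(\bar sb)$. Thus $|R|\le k$ by (6). Equations (6) and (9) now yield

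$$\|D_lu\|_1\ge H_{l+1}-\eta\|v\|_1-\kappa.\tag{11}$$

Since $D_{l,i}q_{l,i}\le1$ and $|S|\le\bar s\le k$, they also yield

$$\sum_{i\in S}D_{l,i}|u_i|\le H_l+2\eta\|v\|_1+\kappa.\tag{12}$$

For $l=1$ we replace (12) by a bound involving

$$Q=\sum_{i\in S}\min(|v_i|,|a_i|).$$

Admissibility implies $|v_i|\le w_i\|v\|_1$; see (17) below. Hence each $i$ has either $D_{1,i}=1$ or $D_{1,i}|v_i|\le\eta\|v\|_1/\bar s$. With (9), this gives

$$\sum_{i\in S}D_{1,i}\min(|u_i|,|a_i|)\le Q+\eta\|v\|_1+\kappa.\tag{13}$$

*Step 4: telescoping.* By (11)–(13),

$$\Delta(D_1)\ge H_2-2Q-5\eta\|v\|_1-3\kappa,$$

$$\Delta(D_l)\ge H_{l+1}-2H_l-5\eta\|v\|_1-3\kappa\qquad(2\le l\le L).$$

Multiply the $l$-th inequality by $2^{L-l}$ and add. The terms $H_2,\dots,H_L$ cancel, leaving

$$\sum_{l=1}^L2^{L-l}\Delta(D_l)\ge\Big(1-\frac\varepsilon2\Big)\|v\|_1-2^LQ-3\cdot2^L\kappa.$$

By (6) and (9), we also have $\Delta(D_*)\ge\|D_*u\|_1-2\Lambda\|v\|_1-2\kappa$. Consequently,

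$$\Delta(\omega)\ge(1-\varepsilon)\|v\|_1+\gamma\|D_*u\|_1-2^LQ-2^{L+2}\kappa.$$

Combining this with (8), (10) and $D_*\ge1$ proves the theorem. ∎

### Appendix B. Proof of Theorem 2.3

For a nonnegative vector $x$, let $\mathrm{top}_k(x)$ be the sum of its $k$ largest entries, or of all entries if $k>n$. The following necessary condition is proved in Appendix F.

**Lemma 5.3.** *For $\alpha',\varepsilon>0$ there is an integer $K=K(\alpha',\varepsilon)$ with the following property. Let $u_1,\dots,u_n\in\mathbb R^d$ be unit vectors with $|\langle u_i,u_j\rangle|\le n^{-\alpha'}$ for $i\ne j$, and let $X_i\ge0$. Suppose that $V$ contains $(X_i\langle u_i,\theta\rangle)_{i\le n}$ for every $\theta\in\mathbb R^d$. If $(A,\omega)$ is $s$-exact for $V$ and $A$ has $p$ rows, then $x=\omega X$ satisfies*

$$2\,\mathrm{top}_s(x)\le\mathrm{top}_{s+Kp}(x)+\varepsilon\|x\|_1.\qquad∎$$

In this appendix, constants may depend on $L,\rho,\alpha,\beta$, and $o(1)$ refers to $r\to\infty$.

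*Step 1: the distribution of a row.* Choose $\vartheta\in(0,1)$ such that $M=(1+\vartheta)^{L+1}>1/\rho$. Define masses

$$M_0=1,\qquad M_j=\vartheta\sum_{i<j}M_i\quad(1\le j\le L+1).$$

They sum to $M$. Put

$$\nu=\tfrac1{10}\min(\alpha,\beta,1/L),\qquad t=\lfloor r^\nu\rfloor,\qquad b=\lfloor(r/t^7)^{1/L}\rfloor,\qquad N=t^6b^L,\qquad\sigma=t^{-4}b^{-L}.$$

Then $Nt\le r$, $s\ge t^{10}$ and $b\ge t^3$. Define probabilities

$$\pi_0=\sigma/t,\qquad\pi_j=\sigma t\,b^{\,j-1}\quad(1\le j\le L+1).$$

Note that $N\pi_0=t$ and $\sum_j\pi_j=O(t^{-3})$.

Let $X$ equal $M_j/\pi_j$ with probability $\pi_j$, in which case we say that it has *level* $j$. Otherwise let $X=0$. Let $u$ be uniform on $\{\pm t^{-1/2}\}^t$ and independent of $X$. A random row is

$$(X_1u_1,\dots,X_Nu_N)\in\mathbb R^{Nt},$$

where the $N$ blocks are independent copies of $Xu$.

*Step 2: concentration under this distribution.* For $\theta=(\theta_1,\dots,\theta_N)$, let $Y_l=X_l\langle u_l,\theta_l\rangle$ and $Y=\sum_lY_l$. We claim that, uniformly over $\theta$ and over events $\mathcal E$ of probability at most $\sigma$,

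$$\mathbb E|Y|\mathbf 1_{\mathcal E}\le(1/M+o(1))\,\mathbb E|Y|.\tag{14}$$

The events may use additional randomness.

Let $a_l=\mathbb E|\langle u_l,\theta_l\rangle|$. By Khintchine's inequality, the $L_2$ and $L_4$ norms of $\langle u_l,\theta_l\rangle$ are comparable to $a_l$. Let $H$ index the $t^2$ largest $a_l$, and let $a_H$ be their sum. Write $Y=Y_H+Y'$, where $Y_H=\sum_{l\in H}Y_l$.

Since these two parts are independent and centered, $\mathbb E|Y|$ is at least each of $\mathbb E|Y_H|$ and $\mathbb E|Y'|$. Considering the events on which exactly one $X_l$ with $l\in H$ is nonzero gives

$$\mathbb E|Y|\ge(1-O(1/t))Ma_H.$$

For a single block, level $0$ contributes at most $a_l$ to $\mathbb E|Y_l|\mathbf 1_{\mathcal E}$. By Cauchy–Schwarz, the other levels contribute at most $Ca_l\sqrt{\sigma/\pi_1}=Ca_l/\sqrt t$. Thus

$$\mathbb E|Y_H|\mathbf 1_{\mathcal E}\le(1+o(1))a_H.$$

It remains to bound $Y'$. Put $Q^2=\sum_{l\notin H}a_l^2$ and $a_*=\max_{l\notin H}a_l\le a_H/t^2$. Then $\|Y'\|_{L_2}^2\asymp Q^2/\pi_0$, so

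$$\mathbb E|Y'|\mathbf 1_{\mathcal E}\le C\sqrt t\,Q.$$

If $Q\le ta_*$, this is $o(a_H)$. Otherwise, since $\pi_0\le t^{-2}$,

$$\|Y'\|_{L_4}^4\le C\Big(\frac{Q^4}{\pi_0^2}+\frac{a_*^2Q^2}{\pi_0^3}\Big)\le\frac{CQ^4}{t^2\pi_0^3}.$$

Hölder's inequality then gives $\mathbb E|Y'|\ge\|Y'\|_{L_2}^3/\|Y'\|_{L_4}^2\ge ctQ$. In both cases $\mathbb E|Y'|\mathbf 1_{\mathcal E}=o(\mathbb E|Y|)$, which proves (14).

Now normalize $\mathbb E|Y|=1$. Take an upper $\sigma$-quantile of $|Y|$ and round it up to the grid $\mathcal T=\{j/(t\sigma):0\le j\le t\}$. By (14), the resulting $\tau$ satisfies

$$\sigma\tau+\mathbb E(|Y|-\tau)_+\le1/M+o(1).\tag{15}$$

*Step 3: a large sample of rows.* Draw $n'=r^{C_1}$ independent rows $(X_{il}u_{il})_{l\le N}$, where $C_1$ is a large integer. For a set $P$ of rows, let $c_{l,j}(P)$ count the $i\in P$ for which $X_{il}$ has level $j$. Put $s'=s/(L+2)$. With probability $1-o(1)$, the following four properties hold.

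(a) For all $l$ and $i\ne i'$, we have $|\langle u_{il},u_{i'l}\rangle|\le t^{-1/3}$.

(b) For every $j$, each row has $(1\pm t^{-1/4})N\pi_j$ blocks of level $j$.

(c) Whenever $\pi_j|P|\le s/\sqrt t$,

$$\frac1N\sum_l\min(c_{l,j}(P),s')\ge(1-2t^{-1/4})\pi_j|P|.$$

(d) Uniformly over $\theta$ with $\mathbb E|Y|=1$ and over $\tau\in\mathcal T$, the sample mean of $(|Y|-\tau)_+$ is within $o(1)$ of its expectation. Also, the sample second-moment matrix of the rows is at least half its expectation $(\mathbb EX^2/t)I$.

Properties (a) and (b) follow from the Hoeffding and Chernoff bounds. For (d), the inequality $\mathbb E|Y|\ge Ma_l$ bounds the normalized $\theta$ by a fixed power of $r$, and the rows obey a similar bound. Hoeffding's inequality on a net of size $e^{O(r\log r)}$, and on the matrix entries, proves (d) when $C_1$ is large.

For (c), fix $j$ and the size of $P$, and put $W=N\pi_j|P|\ge t|P|$. On the event (b), at most $2W/s'$ blocks have $c_{l,j}(P)>s'$. Fix $P$ and any set $J$ of at most this many blocks. The number of level-$j$ entries in $P\times J$ is binomial with mean $O(W/\sqrt t)$. It exceeds $t^{-1/4}W$ with probability at most $\exp(-t^{-1/4}W)$. The number of pairs $(P,J)$ is at most

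$$(n')^{|P|}(N+1)^{2W/s'}\le\exp(CW\log r/t).$$

A union bound, summed over $j$ and $|P|\ge1$, shows that the blocks with $c_{l,j}(P)>s'$ contain at most $t^{-1/4}W$ of these entries. Together with (b), this proves (c).

*Step 4: the subspace.* By (b) and (d), every row has leverage score at most $4Nt/n'\le4r/n'$. Hence the constant numbers $w_i=4r/n'$ are admissible: take $z_i$ to be the $i$-th row of an orthonormal basis matrix, divided by $\sqrt{w_i}$.

Put $n_0=s/\sigma$, and keep each row independently with probability $n_0/n'$. Let $V\subseteq\mathbb R^n$ be the column space of the retained rows. With probability $1-o(1)$, we have $n\le2n_0\le rs$. Properties (a)–(c) pass to the retained rows.

Apply Lemma 5.1 with $\lambda=n_0/(4r)\ge cs/t^3\ge t$ and $\eta=t^{-1/4}$, after scaling the vectors by $1/(2n')$. Together with (d), it shows that, with probability $1-o(1)$, the vector $v\in V$ corresponding to any normalized $\theta$ satisfies

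$$\frac1{n_0}\sum_{i\le n}(|v_i|-\tau)_+=\mathbb E(|Y|-\tau)_++o(1)\qquad(\tau\in\mathcal T).$$

Taking $\tau=0$ gives $\|v\|_1=(1+o(1))n_0$. For $|S|\le s$ and the $\tau$ in (15),

$$\|v_S\|_1\le s\tau+\sum_i(|v_i|-\tau)_+\le(1/M+o(1))n_0.$$

Thus $\rho_s\le\rho$ for large $r$. Fix such a realization.

*Step 5: no weights work with few measurements.* Let $(A,\omega)$ be $s$-exact for $V$. Since $n\le rs$ and $t$ is a power of $r$, property (a) lets us apply Lemma 5.3 to each block, with a fixed $\alpha'$ and with $\varepsilon=(1-\vartheta)/(4M)$.

Write $x^l=(\omega_iX_{il})_i$ and $k=s+Kp$. By (b), the average of $\|x^l\|_1$ is at most $2M\|\omega\|_1$. Therefore

$$\frac1N\sum_l\big[\mathrm{top}_k(x^l)-2\,\mathrm{top}_s(x^l)\big]\ge-\frac{1-\vartheta}2\|\omega\|_1.\tag{16}$$

Suppose, for a contradiction, that $k\le sb/t^{3/2}$. Define

$$\chi(z)=\begin{cases}-1,&z\le s/\sqrt t,\\ 1,&s/\sqrt t<z<tk,\\ 0,&z\ge tk.\end{cases}$$

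By (b) and (c), uniformly over $P$ and $j$,

$$\frac1N\sum_l\big[\min(c_{l,j}(P),k)-2\min(c_{l,j}(P),s')\big]\le\pi_j|P|\,\big(\chi(\pi_j|P|)+o(1)\big).$$

We combine this with the identity

$$\mathrm{top}_k(x)=\int_0^\infty\min(\#\{i:x_i>\tau\},k)\,d\tau$$

and the following inequalities for $L+2$ nonnegative counts:

$$\min\Big(\sum_jc_j,k\Big)\le\sum_j\min(c_j,k),\qquad\min\Big(\sum_jc_j,s\Big)\ge\sum_j\min(c_j,s').$$

Let $P_z=\{i:\omega_i>z\}$, and substitute $\tau=zM_j/\pi_j$ in the term for level $j$. The left side of (16) is then at most

$$\int_0^\infty|P_z|\Big(\sum_{j=0}^{L+1}M_j\,\chi(\pi_j|P_z|)+o(1)\Big)dz.$$

Level $0$ always has $\chi=-1$, because $\pi_0n\le2s/t$. Among levels $1,\dots,L+1$, consecutive probabilities have ratio $b\ge t^{3/2}k/s$. Hence at most one level $j$ has $\chi=1$. If one does, all earlier levels have $\chi=-1$ and all later levels have $\chi=0$. The sum is then

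$$M_j-\sum_{i<j}M_i\le-(1-\vartheta).$$

If none does, the sum is at most $-1$. Since $\int_0^\infty|P_z|\,dz=\|\omega\|_1$, this contradicts (16).

Therefore $s+Kp>sb/t^{3/2}$. For large $r$, it follows that $p\ge csr^{1/L}t^{-9}\ge sr^{1/L-\alpha}$. ∎

### Appendix C. Proof of Theorem 2.5

Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. With probability $1-o(1)$, their pairwise inner products are at most $r^{-1/3}$ in absolute value, and all $\theta$ satisfy

$$\sum_{i\le s}\langle u_i,\theta\rangle^2\le C\|\theta\|_2^2,\qquad\sum_{i>s}|\langle u_i,\theta\rangle|\ge\frac{cn}{\sqrt r}\|\theta\|_2.$$

The first bound is the usual norm estimate for a square sign matrix. The second follows from the Khintchine and Hoeffding inequalities on a net, since $n\ge r^4$.

For a small constant $\rho'$, put $X_i=\rho'n/s$ for $i\le s$ and $X_i=1$ otherwise. Let $V=\{(X_i\langle u_i,\theta\rangle)_i:\theta\in\mathbb R^r\}$. Any $s$ entries of such a vector have $\ell_1$ norm at most $(C\rho'n/\sqrt r+s)\|\theta\|_2$. Thus $\rho_s\le C\rho'+o(1)\le\rho$.

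Apply Lemma 5.3 with unit weights and $\varepsilon=\rho'/4$. Here $\mathrm{top}_s(X)=\rho'n$ and $\|X\|_1\le2n$, so

$$2\rho'n\le\rho'n+Kp+\rho'n/2.$$

Hence $p\ge\rho'n/(2K)$. ∎

### Appendix D. Proof of Lemma 5.1

Every $v\in V$ has the form $v_i=w_i\langle z_i,\theta\rangle$, and then $\sum_jv_jz_j=\theta$. Therefore

$$v_i=\sum_jw_i\langle z_i,z_j\rangle v_j,\qquad|v_i|\le w_i\|v\|_1.\tag{17}$$

Indices with $q_i=1$ contribute nothing to the deviation, so sums over $i$ below omit them. Let $\xi_i$ be independent random signs, and put

$$Y_j=\sum_i\xi_i\frac{\delta_i}{q_i}w_i\langle z_i,z_j\rangle.$$

The summands are independent, symmetric and bounded by $1/\lambda$. Their total variance is at most $\lambda^{-1}\sum_iw_i\langle z_i,z_j\rangle^2\le1/\lambda$. By (17),

$$\sup_{v\in V,\ \|v\|_1\le1}\Big|\sum_i\xi_i\frac{\delta_i}{q_i}v_i\Big|\le\max_{j\le n}|Y_j|.$$

Let $Z$ be the supremum of the deviation in the lemma. Symmetrization and contraction each cost a factor $2$ inside a convex increasing function (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For $0<\tau\le\lambda/4$, they give

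$$\mathbb Ee^{\tau Z}\le\mathbb Ee^{4\tau\max_j|Y_j|}\le2n\,e^{16\tau^2/\lambda}.$$

Markov's inequality with $\tau=\eta\lambda/32$ completes the proof. ∎

### Appendix E. Proof of Lemma 5.2

Put $\tau=\sqrt{p/(128\log2n)}$. Let $\Omega$ be the set of unit vectors within $\ell_1$ distance $\tau$ of $E$, and let $\Pi$ be the orthogonal projection onto $E$. Each $z\in\Omega$ equals $\Pi z+(I-\Pi)x$ for some $x$ with $\|x\|_1\le\tau$. For a standard Gaussian vector $g$, the Gaussian width of $\Omega$ therefore satisfies

$$W=\mathbb E\sup_{z\in\Omega}\langle g,z\rangle\le\sqrt{\dim E}+\tau\sqrt{2\log2n}\le\sqrt p/4.$$

Gordon's (1988) theorem states that

$$\sqrt p\,\min_{z\in\Omega}\|Gz\|_2\ge\sqrt{p-1}-W-t$$

with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt p/8$ gives $\|Gz\|_2\ge1/2$ on $\Omega$. A unit vector outside $\Omega$ has $\ell_1$ distance greater than $\tau$ from $E$. The claimed inequality holds in both cases, and it extends to all $z$ by homogeneity. ∎

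### Appendix F. Proof of Lemma 5.3

Let $g$ be a standard Gaussian variable and $d_0=\lceil1/\alpha'\rceil$. Let $\mathcal Z$ be the subspace of Gaussian $L_2$ orthogonal to all polynomials of degree below $d_0$. A bounded function that annihilates $\mathcal Z$ is a polynomial, hence a constant, and so it annihilates $g$. By the Hahn–Banach theorem, $g$ lies in the $L_1$ closure of $\mathcal Z$. Fix $\zeta\in\mathcal Z$ with

$$\mathbb E|g-\zeta(g)|\le\varepsilon/4.$$

Take $\theta\sim\mathcal N(0,I_d)$, and put $g_i=\langle u_i,\theta\rangle$ and $v_i=X_ig_i$. The Hermite expansion gives, for $i\ne j$,

$$|\mathbb E\,\zeta(g_i)\zeta(g_j)|\le|\langle u_i,u_j\rangle|^{d_0}\|\zeta\|_{L_2}^2\le\|\zeta\|_{L_2}^2/n.$$

Thus the Gram matrix of the variables $\zeta(g_i)$ has operator norm at most $2\|\zeta\|_{L_2}^2$.

On the range of $A$, define the norm

$$\|y\|_A=\min\{\|\omega z\|_1:Az=y\}.$$

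By John's theorem, there is a Euclidean norm $|\cdot|$ on this range with $|y|\le\|y\|_A\le\sqrt p\,|y|$. In particular, the $i$-th column $A_i$ satisfies $|A_i|\le\omega_i$.

Let $k=s+Kp$. Let $S\subseteq R$ index the $s$ largest and the $k$ largest entries of $x$. Put $Z_i=X_i\zeta(g_i)$ outside $R$, and $Z_i=0$ on $R$. The bound on the Gram matrix gives

$$\mathbb E\|AZ\|_A\le\sqrt{2p}\,\|\zeta\|_{L_2}\|x_{R^c}\|_2\le\sqrt{2p/k}\,\|\zeta\|_{L_2}\|x\|_1\le\frac\varepsilon4\|x\|_1,$$

provided that $K$ is large enough.

Now consider the image with $m=0$ and $a=v_S$. The pair $(v,\hat a)$ is feasible whenever $A\hat a=-Av_{S^c}$. Exactness therefore implies

$$\sum_{i\in S}x_i|g_i|\le\|Av_{S^c}\|_A\le\sum_{i\in R\setminus S}x_i|g_i|+\sum_{i\notin R}x_i|g_i-\zeta(g_i)|+\|AZ\|_A.$$

Take expectations and divide by $\mathbb E|g|>1/2$. This gives

$$\mathrm{top}_s(x)\le\mathrm{top}_k(x)-\mathrm{top}_s(x)+\varepsilon\|x\|_1,$$

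which is the claim. ∎
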